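\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathrm{loss}}

\title{Total Unimodularity, Hierarchies and the Cores of Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the cooperative game of an integer program in which each row is an agent with a capacity and each column is a team. If the matrix is totally unimodular (TUM), LP-duality yields a core imputation. The Hoffman-Kruskal Theorem gives no converse, because under unequal capacities the core may be non-empty despite an integrality gap. We prove converses. Call a matrix \emph{stable} if its core is non-empty for all capacities and weights, and \emph{glue} two matrices by letting them share one agent.
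\begin{enumerate}
\item An integer matrix is TUM if and only if, for each of its agents, gluing the $2 \times 2$ assignment market at that agent gives a stable matrix. For every fixed matrix that is not TUM, gluing many such markets at a suitable agent makes non-emptiness of the core co-NP-hard, with capacities written in binary.
\item A class of $\{0, 1, -1\}$ matrices that is closed under gluing consists of stable matrices if and only if all its members are TUM or all are \emph{hierarchical}, i.e., have teams that are subtrees of a tree on the agents.
\item For a $0/1$ matrix with teams of at most three agents, gluing can be dropped in two cases. A three-sided market is stable if and only if it is TUM. A matrix whose agents form a 3-connected network is stable if and only if it is TUM or hierarchical.
\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec.intro}

Ever since Shapley and Shubik \cite{SS71}, the standard way of showing that a combinatorial game has a non-empty core has been to prove that its LP-relaxation is integral and then pay the agents according to an optimal dual. Vazirani \cite{Vaz23} singled out total unimodularity (TUM) as the ``root cause'' of this integrality, and used the theorem of Hoffman and Kruskal \cite{HK56} to treat games in which agents have arbitrary capacities. He also observed that in such games the dual accounts for only a part of the core, and asked where the remaining imputations come from.

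The second observation raises a question about the first. If some core imputations owe nothing to LP-duality, then a core may be non-empty for reasons that have nothing to do with TUM.

\begin{quote}
\emph{Is total unimodularity necessary for guaranteeing a non-empty core? If not, what else can guarantee it?}
\end{quote}

We answer this for classes of $\{0,1,-1\}$ matrices in which an agent is allowed to take part in several markets at once. There is exactly one other guarantee, namely hierarchy, and it is incompatible with the assignment game.

\subsection{Why the Hoffman-Kruskal Theorem Gives No Converse}
\label{sec.gap}

In our games, the rows of a matrix are agents and its columns are teams. Using a team earns its weight and places a load on each of its members. Each agent has bounds on her total load. A coalition may use only the teams that lie inside it, each an integral number of times. A matrix is \emph{stable} if the core is non-empty for every choice of bounds and weights.

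For a $0/1$ matrix with unit capacities, the core is non-empty exactly when the LP has no integrality gap \cite{DIN99}. If the same were true for all capacities, the Hoffman-Kruskal Theorem would show that only TUM matrices are stable. The next example shows that it is not.

\begin{example}
\label{ex.boss}
A manager $0$ has capacity 2, and workers $1, 2, 3$ have capacity 1 each. The teams $\{0,1,2\}$, $\{0,1,3\}$ and $\{0,2,3\}$ have unit weight. The worth of the game is 1, whereas the LP has value $3/2$, so no dual solution gives an imputation. Yet paying everything to the manager is a core imputation, and this remains so for all capacities and weights.
\end{example}

The difficulty is that a coalition must include an agent in full, even if it uses only a part of her capacity. A fractional solution of the LP therefore need not correspond to any threat of secession.

\subsection{Our Results}
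\label{sec.results}

To \emph{glue} two matrices is to identify one agent of the first with one agent of the second. This agent divides her capacity between the two markets, which have nothing else in common. Bipartite $b$-matching games are closed under gluing, and so are all TUM matrices. Let $K$ be the matrix of the $2 \times 2$ assignment market.

{\bf A characterization of TUM via the core:} An integer matrix is TUM if and only if, for each of its agents, gluing $K$ at that agent gives a stable matrix (Theorem \ref{thm.converse}). Hence the TUM matrices form the unique largest class of stable matrices that contains $K$ and is closed under gluing.

{\bf Hardness beyond TUM:} Fix any integer matrix that is not TUM, and let one suitable agent also take part in a bipartite $b$-matching game. Deciding whether the core is non-empty is then co-NP-hard, when capacities are written in binary (Theorem \ref{thm.hard}).

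{\bf Markets or hierarchies:} Call a matrix \emph{hierarchical} if its teams are subtrees of some tree on the agents, as in Example \ref{ex.boss}. Among $\{0,1,-1\}$ matrices there are exactly two maximal classes of stable matrices that are closed under gluing: the TUM matrices and the hierarchical ones (Theorem \ref{thm.dichotomy}). In the first, a core imputation comes from prices. In the second, it comes from paying each agent what she adds to her subordinates.

{\bf Single matrices with small teams:} Consider a $0/1$ matrix with teams of at most three agents. If it is three-sided, it is stable exactly when it is TUM. If its agents form a 3-connected network, it is stable exactly when it is TUM or hierarchical (Theorem \ref{thm.three}). We give examples showing that both statements fail when teams may be large. We do not obtain a characterization of all stable matrices.

\subsection{The Role of Indivisible Outside Options}
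\label{sec.idea}

The following example contains the main idea.

\begin{example}
\label{ex.lump}
Four agents form a cycle $r, f, u, g$, and each of its four edges is a team of weight 1. Agent $r$ has capacity 2 and the others have capacity 1. In addition, $r$ has a private job of weight 1 which needs both her units. The worth of the game is 2. The coalitions $\{r\}$, $\{r, f, g\}$, $\{f, u\}$ and $\{g, u\}$ contain each agent twice, and their worths add up to $5 > 2 \cdot 2$. So the core is empty.
\end{example}

If $f$, $g$ and $u$ are all fully occupied, the cycle takes exactly one unit from $r$. Seceding coalitions can keep them fully occupied while taking zero units half of the time and two units the other half. This hurts the grand coalition because the outside option of $r$ comes in a lump. We show that every matrix that is not TUM contains such a lump. We then show that a lump of size two suffices to empty the core on every $\{0,1,-1\}$ matrix that is not hierarchical.

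{\bf Organization of the paper:} Section \ref{sec.related} discusses earlier work and Section \ref{sec.prelim} gives the definitions. Section \ref{sec.sufficient} recalls why the two classes are stable. Section \ref{sec.tools} develops our tools for emptying a core. Section \ref{sec.converse} proves the characterization of TUM and the hardness result, Section \ref{sec.dichotomy} proves the dichotomy, and Section \ref{sec.three} treats single matrices.

\section{Related Works}
\label{sec.related}

Owen \cite{Owe75} showed that optimal duals give core imputations of linear production games, and Kalai and Zemel \cite{KZ82} did so for network games. Samet and Zemel \cite{SZ84} studied when the dual gives the whole core. Deng, Ibaraki and Nagamochi \cite{DIN99} proved that a packing game with unit capacities has a non-empty core if and only if its LP has an integral optimum. So the $0/1$ matrices that guarantee a core at unit capacities are the perfect ones; see also Boros, Gurvich and Vasin \cite{BGV97}, from whom we borrow the word ``stable''. Du et al.\ \cite{DFL26} recently extended such characterizations to nonlinear objectives, with unit or uniform capacities.

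Under unequal capacities the core and the dual differ \cite{Vaz23, GGSV24}. Bir\'o et al.\ \cite{BKPW18} gave a $b$-matching game that has an integrality gap and a non-empty core. Non-emptiness is co-NP-hard for $b$-matching games on general graphs \cite{BKPP19}; see the survey \cite{BBJ22}. That result needs only small capacities. Ours needs large ones, but it holds with a single copy of an arbitrary fixed violation of TUM.

Kaneko and Wooders \cite{KW82}, Le Breton, Owen and Weber \cite{LOW92} and Demange \cite{Dem04} studied families of coalitions that guarantee a non-empty core, and the latter two works show that the subtrees of a tree form such a family. The imputation of Lemma \ref{lem.tree} is Demange's. The necessity results in this literature are free to choose the worths of the permitted coalitions. In our setting, the worths must arise from integer programs on the given matrices.

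Unimodularity is known to govern the existence of competitive equilibria with indivisible goods \cite{DKM01, BK19}. Theorem \ref{thm.converse} has the form of the maximal domain theorems for equilibria in \cite{GS99, HKN13}. Equilibrium prices exist only in the absence of an integrality gap, so Example \ref{ex.boss} shows that the question for the core is a different one.

\section{Definitions and Preliminary Facts}
\label{sec.prelim}

All matrices have integer entries and no zero column. The rows $N$ of a matrix $A$ are \emph{agents} and its columns $E$ are \emph{teams}. We write $A_i$ for row $i$. The members of team $e$ are the agents $i$ with $A_{ie} \neq 0$, and we also write $e$ for this set.

\begin{definition}
\label{def.game}
A \emph{game on $A$} is given by integral vectors $a \le 0 \le b$, indexed by agents, and $d \ge 0$ and $w$, indexed by teams. A \emph{plan} is a vector $x \in \Z^E$ with $0 \le x \le d$. It gives agent $i$ the \emph{load} $A_i x$, and it is \emph{feasible} if $a \le Ax \le b$. It is a \emph{plan of} $S \subseteq N$ if $x_e = 0$ for every team $e \not\subseteq S$. The \emph{worth} of $S$ is
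\[ v(S) = \max \{ w \cdot x : x \mbox{ is a feasible plan of } S \} . \]
The \emph{core} consists of all $p \in \R^N$ such that $p(N) = v(N)$ and $p(S) \ge v(S)$ for all $S \subseteq N$. The matrix $A$ is \emph{stable} if every game on $A$ has a non-empty core.
\end{definition}

A plan of $S$ gives load zero to all agents outside $S$. The zero plan is feasible, so worths and core imputations are non-negative. Feasible plans of disjoint coalitions can be added, so $v$ is superadditive.

If $A \ge 0$, then $a$ plays no role and negative weights can be replaced by zero. We then have an ordinary packing game with capacities $b$. The incidence matrix of a graph gives the $b$-matching game with upper bounds on edges. That of a directed graph gives a flow game in which the agents own the nodes. Unlike the Hoffman-Kruskal game of \cite{Vaz23}, our games have no positive lower bounds on teams, and they always distribute the worth itself.

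\begin{definition}
\label{def.glue}
Let $r$ be an agent of $A$ and $s$ an agent of $B$. \emph{Gluing} $A$ and $B$ at these agents gives the matrix
\[ \begin{pmatrix} A' & 0 \\ A_r & B_s \\ 0 & B' \end{pmatrix} , \]
where $A'$ and $B'$ consist of the remaining rows. A class of matrices is \emph{closed under gluing} if it contains every gluing of two of its members, which may be equal. We denote by $K$ the vertex-edge incidence matrix of the 4-cycle. By symmetry, it does not matter which agent of $K$ is used in a gluing.
\end{definition}

\begin{definition}
A matrix is \emph{totally unimodular (TUM)} if all its square submatrices have determinant $0$, $1$ or $-1$. It is \emph{hierarchical} if there is a tree with vertex set $N$ in which every team induces a connected subgraph.
\end{definition}

We will use three classical results.

\begin{fact}
\label{fact.HK}
(Hoffman and Kruskal \cite{HK56}, Ghouila-Houri; see \cite[Chapter 19]{Sch86}) If $A$ is TUM and $a, b, d$ are integral, then all vertices of $\{x : a \le Ax \le b, \ 0 \le x \le d\}$ are integral. A matrix is TUM if and only if every set of its rows can be given signs so that the signed sum has all entries in $\{0, 1, -1\}$.
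\end{fact}

\begin{fact}
\label{fact.Camion}
(Camion and Gomory \cite{Cam65}; see \cite[Chapter 6]{Cor01}) Every $\{0,1,-1\}$ matrix that is not TUM has a non-singular square submatrix $M$ such that each row and column of $M$ has an even number of non-zero entries, and each entry of $M^{-1}$ is $\frac12$ or $-\frac12$.
\end{fact}

\begin{fact}
\label{fact.tree}
(Duchet \cite{Duc78}, Flament \cite{Fla78}, Slater \cite{Sla78}) A matrix is hierarchical if and only if every family of pairwise intersecting teams has a common agent, and the intersection graph of the teams has no induced cycle of length at least four.
\end{fact}

\section{Two Sources of Core Imputations}
\label{sec.sufficient}

The arguments in this section are known. We include them for completeness.

\begin{lemma}
\label{lem.TUM}
Every TUM matrix is stable, and a core imputation can be found in polynomial time.
\end{lemma}

\begin{proof}
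By Fact \ref{fact.HK} and LP-duality, we can find $\alpha, \beta, \delta \ge 0$ with $A^{\top}(\beta - \alpha) + \delta \ge w$ and $b \cdot \beta - a \cdot \alpha + d \cdot \delta = v(N)$. Pay $b_i \beta_i - a_i \alpha_i$ to agent $i$, and for each team $e$ pay $d_e \delta_e$ to one of its members. Call the result $p$. If $x$ is a feasible plan of $S$, then
\[ w \cdot x \ \le \ \sum_{i \in S} (\beta_i - \alpha_i) A_i x + \sum_{e \subseteq S} \delta_e x_e \ \le \ p(S) . \qedhere \]
\end{proof}

\begin{lemma}
\label{lem.tree}
Every hierarchical matrix is stable.
\end{lemma}

\begin{proof}
Root the tree, and let $D_i$ consist of $i$ and her descendants. Let $p_i = v(D_i) - \sum_j v(D_j)$, where $j$ ranges over the children of $i$. Then $p(D_i) = v(D_i)$ for every $i$, and in particular $p(N) = v(N)$.

A team inside $S$ lies in a single component of the forest induced by $S$. Hence $v(S)$ is the sum of the worths of these components, and it suffices to check connected coalitions. Let $i$ be the top agent of a connected coalition $S$. Then $D_i$ is the disjoint union of $S$ and some sets $D_j$, $j \in J$. By superadditivity, $p(S) = v(D_i) - \sum_{j \in J} v(D_j) \ge v(S)$.
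\end{proof}

The non-dual core imputation of a three-agent $b$-matching game exhibited in \cite{Vaz23} is of this kind.

\begin{lemma}
\label{lem.closed}
The TUM matrices are closed under gluing, and so are the hierarchical matrices.
\end{lemma}

\begin{proof}
Given a set of rows of a gluing of two TUM matrices, sign its two parts separately, using Fact \ref{fact.HK}. If the shared row receives two different signs, reverse all signs in one part. For hierarchical matrices, join the two trees at the shared agent.
\end{proof}

\section{Targets, Covers and Lumps}
\label{sec.tools}

\subsection{Games Defined by Targets}
\label{sec.targets}

Fix team bounds $d$, a set $T$ of agents and an integral \emph{target} $h_i$ for each $i \in T$. Given positive integral \emph{prices} $y_i$ for $i \in T$, and a vector $c \in \Z^E$, we define a game as follows. If $h_i \ge 0$, set $b_i = h_i$ and $\epsilon_i = 1$. If $h_i < 0$, set $a_i = h_i$ and $\epsilon_i = -1$. Make all other bounds on loads so loose that no plan violates them. Finally, let
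\[ w = c + \sum_{i \in T} \epsilon_i y_i A_i . \]
For a feasible plan $x$ and $i \in T$ we have $\epsilon_i A_i x = |h_i| - |A_i x - h_i|$. Therefore every feasible plan $x$ of a coalition $S$ satisfies
\begin{equation}
\label{eq.loss}
w \cdot x \ = \ c \cdot x + \sum_{i \in S \cap T} y_i |h_i| - \loss(S, x), \quad \mbox{where} \quad \loss(S, x) = \sum_{i \in S \cap T} y_i \, |A_i x - h_i| .
\end{equation}

\begin{definition}
A pair $(S, x)$ is \emph{exact} if $x$ is a plan of $S$ and $A_i x = h_i$ for all $i \in S \cap T$. A \emph{$q$-cover} is a list of exact pairs $(S_j, x^j)$ such that every agent is in at most $q$ of the coalitions $S_j$ and every agent of $T$ is in exactly $q$. Its \emph{mean} is $\frac1q \sum_j x^j$.
\end{definition}

Note that the plan of an exact pair is feasible in the game defined above.

\begin{lemma}
\label{lem.cover}
Let $X$ be the set of plans $x$ for which $(N, x)$ is exact. If the mean $\bar{x}$ of some $q$-cover is not in the convex hull of $X$, then $A$ is not stable.
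\end{lemma}

\begin{proof}
Since $X$ is finite, there is an integral $c$ with $c \cdot x < c \cdot \bar{x}$ for all $x \in X$. Set all prices equal to a positive integer $L$ that exceeds $c \cdot x - c \cdot \bar{x}$ for every plan $x$, and let $W = c \cdot \bar{x} + L \sum_{i \in T} |h_i|$. A feasible plan outside $X$ has loss at least $L$ for the grand coalition. So (\ref{eq.loss}) gives $v(N) < W$. It also gives $\sum_j v(S_j) \ge qW$. A core imputation $p$ is non-negative, so it would satisfy $\sum_j v(S_j) \le \sum_j p(S_j) \le q \, v(N) < qW$, a contradiction.
\end{proof}

\subsection{Every Violation of TUM Yields a Lump}

The next lemma produces the private job of Example \ref{ex.lump}. Its second part applies to sub-coalitions as well as to the grand coalition; the hardness proof depends on this.

\begin{lemma}
\label{lem.lump}
Let $A$ be an integer matrix that is not TUM. There are an agent $r$, team bounds $d$, targets on a set $T \subseteq N - \{r\}$, and integers $\ell$ and $m \ge 2$, such that:
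\begin{enumerate}
\item There are exact pairs $(N, x^-)$ and $(N, x^+)$ with $A_r x^- = \ell$ and $A_r x^+ = \ell + m$.
\item There is no exact pair $(S, x)$ with $r \in S$ and $\ell < A_r x < \ell + m$.
\end{enumerate}
If $A$ has entries in $\{0,1,-1\}$, then we can take $m = 2$.
\end{lemma}

\begin{proof}
Suppose first that $|A_{re}| \ge 2$ for some $r$ and $e$. Let $d_e = 1$, let $d$ vanish elsewhere, and let $T = \emptyset$. There are just two plans, and the lemma holds with $\ell = \min(0, A_{re})$ and $m = |A_{re}|$.

Otherwise let $M$ be as in Fact \ref{fact.Camion}, with rows $R$ and columns $F$, and pick any $r \in R$. Choose $\xi \in \{\frac12, \frac32, \frac52, \ldots\}^F$ so that $h = M \xi$ satisfies
\begin{equation}
\label{eq.generic}
\sigma \cdot h \neq 0 \quad \mbox{for every non-zero } \sigma \in \{0, 1, -1\}^R .
\end{equation}
This is possible: since $M$ is non-singular, each $\sigma$ excludes only a hyperplane of vectors $\xi$, and finitely many hyperplanes do not cover an infinite grid. Each row of $M$ has an even number of non-zero entries, so $h$ is integral.

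Let $T = R - \{r\}$, with targets $h_i$. Let $d_e = \xi_e + \frac12$ for $e \in F$ and $d_e = 0$ otherwise, and regard plans as vectors indexed by $F$. Put $\ell = h_r - 1$ and $m = 2$.

{\bf 1).} Let $z$ be the column of $M^{-1}$ indexed by $r$, and let $x^{\pm} = \xi \pm z$. The entries of $z$ are $\pm \frac12$, so both vectors are plans. They meet all targets and give $r$ the loads $h_r \pm 1$.

{\bf 2).} Suppose that $(S, x)$ is exact, $r \in S$ and $A_r x = h_r$. Then $M_i x = h_i$ for $i \in R \cap S$, and $M_i x = 0$ for $i \in R - S$. If $R \subseteq S$, then $x = \xi$, which is not integral. Otherwise some team $e \in F$ contains an agent of $R - S$, so $x_e = 0$. But
\[ x_e = \sum_{i \in R \cap S} (M^{-1})_{ei} \, h_i , \]
which is non-zero by (\ref{eq.generic}).
\end{proof}

\section{A Characterization of Total Unimodularity via the Core}
\label{sec.converse}

\begin{theorem}
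\label{thm.converse}
An integer matrix $A$ is TUM if and only if, for every agent $r$ of $A$, the matrix obtained by gluing $K$ to $A$ at $r$ is stable.
\end{theorem}

\begin{theorem}
\label{thm.hard}
Let $A$ be a fixed integer matrix that is not TUM. It has an agent $r$ for which the following problem is co-NP-hard. Given a game, with numbers in binary, on a matrix obtained by gluing copies of $K$ to $A$ at $r$, decide whether its core is non-empty.
\end{theorem}

Both theorems follow from one construction.

\subsection{The Construction}

Let $A$ be a matrix that is not TUM, and take $r, d, \ell, m$ and the targets from Lemma \ref{lem.lump}. Put $C = 2 \sum_e |A_{re}| \, d_e$. This constant depends only on $A$, and the teams of $A$ always give $r$ a load of absolute value at most $C/2$.

Let $k_1, \ldots, k_n$ be positive integers with sum $\kappa$. By a \emph{signed sum} we mean a number $\sum_j \sigma_j k_j$ with all $\sigma_j \in \{0, 1, -1\}$. Glue $n$ copies of $K$ at $r$, the $j$th being the cycle $r, f_j, u_j, g_j$. Its four teams get the bound $k_j$, and $f_j, u_j, g_j$ get the target $k_j$. All agents who have received a target so far get the price $m$.

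It remains to treat $r$. Consider the interval
\[ I = [\, \kappa + \ell + 1, \ \kappa + \ell + m - 1 \,] . \]
Agent $r$ gets the price 1. Her target is the right end of $I$ if that is non-negative. Otherwise it is the left end, which is then negative. In both cases, an integral load lies in $I$ if and only if it obeys the bound set by this target and is within $m - 2$ of the target.

Let $\Gamma(k_1, \ldots, k_n)$ be the game of Section \ref{sec.targets} with these targets and prices, and with $c = 0$. From now on $N$ is its set of agents and $T$ is the set of all its agents who have targets, including $r$.

\begin{lemma}
\label{lem.signed}
If some signed sum equals 1, then the core of $\Gamma(k_1, \ldots, k_n)$ is empty. If no signed sum $\tau$ satisfies $0 < |\tau| \le C$, then the core is non-empty.
\end{lemma}

\begin{proof}
We first prove the following claim. \emph{If $r \in S$, and $x$ is a feasible plan of $S$ with $\loss(S, x) < m - 1$, then $S \neq N$ and some signed sum $\tau$ satisfies $0 < |\tau| \le C$.}

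All agents of $S \cap T$ other than $r$ have price $m$, so they meet their targets. Also, the load of $r$ lies in $I$. The load that the $j$th cycle places on $r$ equals the load of $f_j$, plus that of $g_j$, minus that of $u_j$. Each of these three is $k_j$ or $0$, according to whether the agent is in $S$. Since the result is non-negative, it equals $(1 + \sigma_j) k_j$ with $\sigma_j \in \{0, 1, -1\}$, and $\sigma_j = 0$ if $S = N$.

Thus the load of $r$ is $\kappa + \tau + \lambda$, where $\tau = \sum_j \sigma_j k_j$ and $\lambda$ comes from the teams of $A$. Membership in $I$ means $\ell < \tau + \lambda < \ell + m$. By the second part of Lemma \ref{lem.lump}, $\lambda$ itself does not lie strictly between $\ell$ and $\ell + m$. Hence $\tau \neq 0$, and so $S \neq N$. Each of $\ell$, $\ell + m$ and $\lambda$ has absolute value at most $C/2$, so $|\tau| \le C$. This proves the claim.

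Next we compute $v(N)$. Let $Y = \sum_{i \in T} y_i |h_i|$. In the $j$th cycle, use $\{r, f_j\}$ and $\{g_j, u_j\}$, each $k_j$ times; call this the \emph{standard plan} of the cycle. On $A$, use $x^-$ if the target of $r$ is non-negative and $x^+$ otherwise. The resulting plan is feasible and has loss $m - 1$. By the claim and (\ref{eq.loss}),
\[ v(N) = Y - (m-1) . \]

Suppose that no signed sum satisfies $0 < |\tau| \le C$. Pay $y_i |h_i|$ to each $i \in T$, deduct $m - 1$ from the payment of $r$, and pay nothing to the other agents. The payments add up to $v(N)$. A coalition without $r$ gets at least its worth, because losses are non-negative. A coalition with $r$ gets at least its worth, because by the claim its loss is at least $m - 1$. So this is a core imputation.

Now suppose that $\sum_j \sigma_j k_j = 1$. We build a list of coalitions and plans. It starts with two coalitions $S^-$ and $S^+$. Both contain all agents of $A$, and on $A$ they use $x^-$ and $x^+$, respectively. For each $j$ we do the following.
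\begin{itemize}
\item If $\sigma_j = 0$, add $f_j, u_j, g_j$ to both coalitions, with the standard plan.
\item If $\sigma_j \neq 0$, add $f_j$ and $g_j$ to $S^-$ when $\sigma_j = 1$, and to $S^+$ when $\sigma_j = -1$. That coalition uses $\{r, f_j\}$ and $\{r, g_j\}$, each $k_j$ times. Also append the coalitions $\{f_j, u_j\}$ and $\{g_j, u_j\}$ to the list, each using its only team $k_j$ times.
\end{itemize}
Every agent is in exactly two coalitions of the list. Every agent of $T - \{r\}$ meets her target in both. The loads of $r$ are $(\kappa + 1) + \ell$ and $(\kappa - 1) + (\ell + m)$, which are the two ends of $I$. So all the plans are feasible and their losses add up to $m - 2$. The worths in the list therefore add up to at least $2Y - (m - 2) > 2 v(N)$, and the core is empty.
\end{proof}

\subsection{Proofs of the Two Theorems}

\begin{proof}[Proof of Theorem \ref{thm.converse}]
$(\Rightarrow)$ Since $K$ is TUM, this follows from Lemmas \ref{lem.TUM} and \ref{lem.closed}.

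$(\Leftarrow)$ If $A$ is not TUM, apply Lemma \ref{lem.signed} with $n = 1$ and $k_1 = 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hard}]
We reduce from Subset Sum, which asks whether some of the positive integers $s_1, \ldots, s_n$ add up to a given positive integer $t$. Put $H = 1 + t + \sum_j s_j$ and $Q = C + 2$. Build the game $\Gamma$ from the $2n + 1$ numbers
\[ Q \, (4^j H + s_j), \quad Q \, 4^j H \quad (1 \le j \le n), \qquad \mbox{and} \qquad 1 + Q \Big( t + H \sum_{j=1}^n 4^j \Big) . \]
This takes polynomial time. The signed sums of these numbers are the values $\tau = \sigma_0 + QZ$, where
\[ Z = \Big( \sigma_0 t - \sum_{j=1}^n \sigma_j s_j \Big) + H \sum_{j=1}^n 4^j (\sigma_0 - \sigma_j - \sigma'_j) \]
and all of $\sigma_0, \sigma_j, \sigma'_j$ lie in $\{0, 1, -1\}$.

Suppose that the instance has a solution. Let $(\sigma_1, \ldots, \sigma_n)$ be its indicator vector, and take $\sigma_0 = 1$ and $\sigma'_j = 1 - \sigma_j$. Then $\tau = 1$, so the core is empty by Lemma \ref{lem.signed}.

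Conversely, if the core is empty, the same lemma gives a signed sum with $0 < |\tau| \le C$. Since $Q = C + 2$, we have $Z = 0$ and $\sigma_0 \neq 0$. After reversing all signs if necessary, $\sigma_0 = 1$. The first term of $Z$ has absolute value less than $H$ and the second is a multiple of $H$, so both vanish. The numbers $1 - \sigma_j - \sigma'_j$ lie between $-1$ and $3$, and the first non-zero one would have to be divisible by 4. So they all vanish, which forces $\sigma_j \in \{0, 1\}$. Since $\sum_j \sigma_j s_j = t$, the instance has a solution.
\end{proof}

In these games, the worth of any coalition can be computed in polynomial time: try each of the constantly many plans on $A$, and solve a TUM program on the cycles. The hardness lies in the core itself.

\begin{corollary}
Let $\mathcal{C}$ be a class of integer matrices that contains $K$ and is closed under gluing. If all members of $\mathcal{C}$ are TUM, then every game on a member has a core imputation that can be found in polynomial time. Otherwise, non-emptiness of the core is co-NP-hard for these games, with numbers in binary.
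\end{corollary}

\section{The Two Maximal Classes of Stable Matrices}
\label{sec.dichotomy}

We now drop the assumption that the class contains $K$.

\begin{theorem}
\label{thm.dichotomy}
Let $\mathcal{C}$ be a class of $\{0, 1, -1\}$ matrices that is closed under gluing. All members of $\mathcal{C}$ are stable if and only if all of them are TUM or all of them are hierarchical.
\end{theorem}

Sufficiency was shown in Section \ref{sec.sufficient}. Necessity follows from the next lemma.

\begin{lemma}
\label{lem.mix}
Let $A$ and $B$ be $\{0,1,-1\}$ matrices such that $A$ is not hierarchical and $B$ is not TUM. Then an unstable matrix can be obtained by gluing at most one copy of $B$ to each agent of $A$. If $A$ is a $0/1$ matrix, at most one copy is needed in total.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem.lump} to $B$, obtaining $r$, $\ell$, $x^-$ and $x^+$, with $m = 2$. We first explain what we need from $A$, and then find it.

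{\bf What suffices:} Let $F$ be a set of teams of $A$, and set $d = 1$ on $F$ and $d = 0$ elsewhere. Suppose we have a set $V$ of agents and a list of coalitions $S_j$ with plans $x^j$ of $S_j$, such that:
\begin{itemize}
\item every agent is in at most $q$ coalitions, and every agent of $V$ is in exactly $q$;
\item for $i \in V$, the set of loads $\{A_i x^j : i \in S_j\}$ is of the form $\{\alpha_i\}$ or $\{\alpha_i, \alpha_i + 2\}$.
\end{itemize}
Call $i$ \emph{steady} in the first case and \emph{unsteady} in the second. Call a plan $x$ on $A$ \emph{admissible} if $A_i x = \alpha_i$ for every steady $i$, and $A_i x \neq \alpha_i + 1$ for every unsteady $i$. We claim that if $\frac1q \sum_j x^j$ is not in the convex hull of the admissible plans, then gluing a copy of $B$ to each unsteady agent gives an unstable matrix.

Glue each copy by its agent $r$, and give it the team bounds and targets of Lemma \ref{lem.lump}. Give a steady agent the target $\alpha_i$, and an unsteady agent the target $\alpha_i + \ell + 2$. For every $j$ and every unsteady $i \in S_j$, add all agents of her copy to $S_j$. On that copy use $x^+$ if $A_i x^j = \alpha_i$, and $x^-$ if $A_i x^j = \alpha_i + 2$. Either way $i$ meets her target, so we obtain a $q$-cover.

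Now consider any plan that is exact for the new grand coalition. By Lemma \ref{lem.lump}, no copy of $B$ places load $\ell + 1$ on its shared agent. So the restriction of the plan to $A$ is admissible. The mean of our cover therefore lies outside the convex hull of such plans, and Lemma \ref{lem.cover} proves the claim.

By Fact \ref{fact.tree}, one of the following two cases occurs. In both we write $x_j$ for $x_{e_j}$.

{\bf Case 1: Some pairwise intersecting teams have no common agent.} Take a minimal such family $F = \{e_1, \ldots, e_k\}$, so that $k \ge 3$. By minimality, for each $j$ there is an agent $i_j$ who belongs to all of these teams except $e_j$. Let $V = \{i_1, \ldots, i_k\}$ and $q = k - 1$. Let $S_j = e_j$, and let $x^j$ use $e_j$ once. No agent is in all $k$ coalitions, and each agent of $V$ has load $1$ or $-1$ in each of her $k - 1$ coalitions. So the two conditions hold.

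An admissible plan gives every agent of $V$ a non-zero load, whether she is steady or not. It must therefore use at least two teams of $F$, i.e., $\sum_j x_j \ge 2$. On the other hand, the coordinates of $\frac1q \sum_j x^j$ add up to $k/(k-1) < 2$. So the claim applies.

{\bf Case 2: The teams $e_1, \ldots, e_k$ form an induced cycle, with $k \ge 4$.} Let $F$ consist of these teams, with indices taken modulo $k$. An agent belongs to at most two of them, and then to consecutive ones. Pick $i_j \in e_j \cap e_{j+1}$, and let $V = \{i_1, \ldots, i_k\}$ and $q = 2$. We will show that no plan is admissible.

If $k$ is odd, let $S_j = e_j$, using $e_j$ once. The two loads of $i_j$ are her entries in the columns $e_j$ and $e_{j+1}$. If these are equal, admissibility says $x_j + x_{j+1} = 1$. If they are opposite, it says $x_j - x_{j+1} \neq 0$. So a $0/1$ vector would have to alternate around an odd cycle, which is impossible.

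If $k$ is even, replace the first two coalitions by $e_1 \cup e_2$, which uses both teams once, and $\{i_1\}$, which uses the zero plan. Every agent is still in at most two coalitions. The agents $i_2, \ldots, i_k$ have the same two loads as in the odd case, so admissibility requires $x_j \neq x_{j+1}$ for $2 \le j \le k$. Since $k - 1$ is odd, this gives $x_1 \neq x_2$. The loads of $i_1$ are $0$ and the sum of her two entries, which is $0$, $2$ or $-2$. If the sum is $0$, admissibility says $x_1 - x_2 = 0$. Otherwise it says $x_1 + x_2 \neq 1$. Either way $x_1 = x_2$, a contradiction.

Finally, if $A$ is a $0/1$ matrix, the only unsteady agent in these constructions is $i_1$ in the last one.
\end{proof}

The matrix $K$ is TUM but not hierarchical, and the matrix of Example \ref{ex.boss} is hierarchical but not TUM. Together with Lemma \ref{lem.closed}, this shows that there are exactly two maximal classes.

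\begin{corollary}
A $0/1$ matrix $A$ is TUM or hierarchical if and only if every gluing of two copies of $A$ is stable.
\end{corollary}

\begin{proof}
One direction follows from Section \ref{sec.sufficient}. For the other, apply Lemma \ref{lem.mix} with $B = A$. If it uses no copy, then $A$ itself is unstable. So is any gluing, by setting $d = 0$ on the second copy, since the agents added in this way get nothing in any core imputation.
\end{proof}

Both properties can be recognized in polynomial time \cite{Sey80, TY84}. So, given a finite list of $\{0,1,-1\}$ matrices, one can efficiently decide whether everything that can be built from them by gluing is stable.

\section{Can Gluing Be Dispensed With?}
\label{sec.three}

In this section $A$ is a $0/1$ matrix. It is \emph{$k$-sided} if its agents can be partitioned into $k$ sides so that no team has two members on the same side. Its \emph{network} is the graph $G$ on $N$ in which two agents are adjacent if they share a team.

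\begin{theorem}
\label{thm.three}
Let $A$ be a $0/1$ matrix in which every team has at most three members.
\begin{enumerate}
\item If $A$ is three-sided, or if no two teams share two agents, then $A$ is stable if and only if it is TUM.
\item If the network of $A$ is 3-connected, then $A$ is stable if and only if it is TUM or hierarchical.
\end{enumerate}
\end{theorem}

An \emph{odd cycle} of $A$ consists of distinct agents $i_1, \ldots, i_k$ and teams $e_1, \ldots, e_k$, where $k \ge 3$ is odd and $e_j \cap \{i_1, \ldots, i_k\} = \{i_j, i_{j+1}\}$, with indices modulo $k$. A \emph{hub} of the cycle is an agent who belongs to all its teams.

\begin{lemma}
\label{lem.hub}
Let every team of $A$ have at most three members. If $A$ is not TUM, it has an odd cycle. If $A$ is stable, each of its odd cycles has a hub.
\end{lemma}

\begin{proof}
In the matrix $M$ of Fact \ref{fact.Camion}, each row and column has a positive even number of ones. So each column has exactly two, and by counting, so does each row. Thus $M$ is the incidence matrix of a disjoint union of cycles. These are odd, because $M$ is non-singular.

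Next, take an odd cycle without a hub. Each of its teams has at most one member off the cycle. Group the teams by this member, putting each team that has none in a group by itself. No group contains all $k$ teams, so each group splits into at most two matchings of the cycle. For each of these matchings, take the union of its teams as a coalition, with the plan that uses each of them once.

Let $d = 1$ on the teams of the cycle and $d = 0$ elsewhere, and give $i_1, \ldots, i_k$ the target 1. Each $i_j$ is in exactly two coalitions, with load 1, and every other agent is in at most two. So we have a 2-cover. No plan is exact for the grand coalition, since an odd cycle has no perfect matching. By Lemma \ref{lem.cover}, $A$ is not stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.three}]
Sufficiency was shown in Section \ref{sec.sufficient}. Suppose that $A$ is stable and not TUM. By Lemma \ref{lem.hub}, it has an odd cycle with a hub $z$. Let $R$ be the set of agents on the cycle. We call its teams $\{z, i_j, i_{j+1}\}$ the \emph{rim teams}.

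{\bf 1).} Consecutive rim teams share two agents. Moreover, if $A$ were three-sided, the agents of the odd cycle would alternate between the two sides that do not contain $z$. So neither hypothesis can hold.

{\bf 2).} Call a team \emph{free} if it has at least two members and does not contain $z$. We will show that there is no free team. The star centered at $z$ then shows that $A$ is hierarchical.

An \emph{ear} is a path $p_0, \ldots, p_L$ in $G - z$, with $L \ge 1$, that meets $R$ exactly in its two ends, together with teams $t_j \supseteq \{p_{j-1}, p_j\}$, $1 \le j \le L$, of which at least one is free. Suppose that a free team exists. Since $G - z$ is 2-connected, Menger's Theorem joins two members of this team to $R$ by disjoint paths, so an ear exists. Take a shortest one.

If $L = 1$, the free team $t_1$ contains two agents of $R$, so it meets at least three rim teams. These teams and $t_1$ intersect pairwise. They have no common agent, since $z \notin t_1$ and no other agent is in three rim teams. Case 1 in the proof of Lemma \ref{lem.mix} now applies with no unsteady agent. It shows that $A$ is not stable, a contradiction.

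So $L \ge 2$. We claim that $t_j$ has no third member in $R$ or on the path. If $s$ were such a member, then $t_j$ would be free. If $s$ is on the path, a shortcut through $t_j$ gives a shorter ear. Otherwise $p_0, \ldots, p_{j-1}, s$ and $s, p_j, \ldots, p_L$ are both ears that use $t_j$. Their lengths add up to $L + 1$, so one of them is shorter than $L$. This proves the claim.

The two arcs of the original cycle between $p_0$ and $p_L$ have lengths of different parity. By the claim, one of them forms an odd cycle of $A$ with the ear. The new cycle contains a rim team, so its only possible hub is $z$. But it also contains a free team. This contradicts Lemma \ref{lem.hub}.
\end{proof}

Neither part of the theorem extends to teams of arbitrary size.

\begin{example}
The teams $\{0,1\}$, $\{0,2\}$, $\{0,3\}$ and $\{0,1,2,3\}$ give a four-sided matrix with determinant $\pm 2$. It is hierarchical, and hence stable.
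\end{example}

\begin{example}
\label{ex.board}
Take a board of four agents, with the four teams of $K$, and at least three workers. For every two workers, add a team consisting of them and the entire board. The network is a complete graph. The matrix is not hierarchical, because of the teams of $K$. It is not TUM, because three workers give a triangle.

Nevertheless it is stable. Take a core imputation of the game restricted to the board, add the rest of $v(N)$ to the payment of one board member, and pay nothing to the workers. A coalition that contains the board receives $v(N)$, and any other coalition can use only the teams of $K$.
\end{example}

\section{Discussion}
\label{sec.discussion}

The main problem that we leave open is to characterize stability for a single matrix. Example \ref{ex.board} shows that a market can sit inside a hierarchy, so an answer must describe the ways in which the two can be nested. A natural first case is that of $0/1$ matrices in which no two teams share two agents. Is such a matrix stable only if it is TUM, whatever the sizes of its teams?

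Theorems \ref{thm.converse} and \ref{thm.hard} hold for all integer matrices, whereas Theorem \ref{thm.dichotomy} assumes entries in $\{0,1,-1\}$. With larger entries there are further classes, e.g., the doubles of TUM matrices, and we have not classified them. We also do not know whether non-emptiness of the core is hard for every class that is closed under gluing and has an unstable member, or whether Theorem \ref{thm.hard} has an analogue with small capacities and an arbitrary bipartite market in place of the copies of $K$.

\end{document}
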